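# Finite-State Complexity: NP-Completeness and a Conditionally Optimal Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-state complexity of a binary string $x$ is the least total length of a finite transducer, in the standard encoding, and an input on which it prints $x$. Calude, Salomaa and Roblot proposed it as a computable counterpart of Kolmogorov complexity and asked whether computing it is NP-hard. We prove that it is, even within a factor $1+\epsilon$ for some fixed $\epsilon>0$. We then give a deterministic polynomial-time algorithm with approximation ratio $O(\log n/\log\log n)$ on strings of length $n$. This ratio is optimal up to a constant factor, assuming that polynomial-size circuits cannot detect dense subhypergraphs on polylogarithmically many vertices planted in a random hypergraph of logarithmic arity.

**Keywords:** finite transducers, descriptional complexity, NP-completeness, approximation algorithms

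## 1 Introduction

Kolmogorov complexity is incomputable, and a natural remedy is to describe strings by weaker machines. Calude, Salomaa and Roblot [2, 3] use finite transducers. Their *finite-state complexity* $C(x)$ charges for both the transducer and its input, and exhaustive search computes it. They showed that minimal descriptions can need arbitrarily many states, so the search cannot be confined to a bounded number of states. They left open whether computing $C$ is NP-hard [2, Section 3]. Behind this lies the question of how well a computable theory of this kind can actually be computed.

Related measures are better understood. Optimal textual substitution is NP-hard [21]. The smallest grammar for a string can be approximated within a logarithmic factor [4, 19], and finding it is NP-hard even over a binary alphabet [5]. Tokenisation with a bounded vocabulary is hard to approximate [14], and finding a smallest Mealy machine consistent with one given input and output is NP-hard [8]. These results do not settle the question for $C$. Here the input is chosen together with the machine, and the price of printing a word depends on the whole transition graph.

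We prove three results for the standard encoding.

First, deciding whether $C(x)$ is at most a given bound is NP-complete, and there is no polynomial-time approximation scheme unless P = NP (Theorem 3.1). This answers the question of [2].

Second, a description of size $O(C(x)\log n/\log\log n)$, where $n=|x|$, can be found in deterministic polynomial time (Theorem 4.1). To our knowledge no polylogarithmic ratio was known.

Third, an asymptotically better ratio, even for estimating the number $C(x)$, would give polynomial-size circuits that detect a single dense subhypergraph on polylogarithmically many vertices planted in a random hypergraph of logarithmic arity (Theorem 5.1). If that problem is hard, the approximation threshold of $C$ is $\Theta(\log n/\log\log n)$. The more familiar constant-arity form of the assumption excludes every constant ratio. Both are unproved average-case assumptions, of the kind studied in [1, 6, 7].

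## 2 Preliminaries

Logarithms are binary. A substring is contiguous, and ${\rm per}(w)$ is the least period of $w$. We use the theorem of Fine and Wilf: a word of length at least $a+b$ with periods $a$ and $b$ has period $\gcd(a,b)$.

A *transducer* $T$ has states $1,\dots,s$, with start state $1$. For each state and each input bit it has one transition, consisting of a target state and an output in $\{0,1\}^*$. On input $p$ it makes $|p|$ *steps*, and $T(p)$ is the concatenation of their outputs. Let ${\rm out}(T)$ be the total output length of its $2s$ transitions. Transitions that we leave unspecified are loops with empty output.

The *standard encoding* $\sigma_T$ of [2] lists the transitions. An output $v$ takes $2|v|+2$ bits. A target takes twice its binary length, and is omitted for a loop. Hence

$$2\,{\rm out}(T)\le|\sigma_T|\le 2\,{\rm out}(T)+O(s\log 2s). \tag{1}$$

A pair $(T,p)$ with $T(p)=x$ is a *description* of $x$ of *size* $|\sigma_T|+|p|$, and $C(x)$ is the least size of a description. The inequality $|x|\le {\rm out}(T)\,|p|$ and the identity transducer give

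$$\sqrt{|x|}\le C(x)\le |x|+O(1). \tag{2}$$

## 3 NP-completeness

**Theorem 3.1.** *Deciding whether $C(x)\le K_0$, given $x$ and $K_0$, is NP-complete. For some $\epsilon>0$ it is NP-hard to distinguish $C(x)\le K_0$ from $C(x)>(1+\epsilon)K_0$.*

The idea is that a long word can be stored on only one transition. That transition has just one sibling, which all users of the word must share. The choice of siblings will encode a truth assignment.

**Proof.** Membership in NP follows from (2). For hardness, consider 3CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. Feige [9] proved that, for some $\delta>0$, it is NP-hard to distinguish satisfiable formulas of this form from those in which every assignment falsifies at least a $\delta$ fraction of the clauses. Take a large such formula.

**The string.** Call the variables and clauses *selectors*, and the literals *colours*. For a selector $u$, let $\Lambda(u)$ be its set of two or three literals. Form the following *tests*:

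1. $\{u\}\cup\Lambda(u)$, the *own test* of a selector $u$;
2. $\{\kappa\}$, the *own test* of a literal $\kappa$;
3. $\{c,v\}\cup\Lambda(c)\cup\Lambda(v)$, the *incidence test* of a variable $v$ in a clause $c$;
4. the pair of positive literals of each two consecutive variables.

Pad each test to exactly eight members with new *private* colours. Every selector or colour belongs to at most 24 tests, and every selector to at most 6.

Introduce one letter for each selector, and two *twin* letters for each colour and each test. Let $A$ be the number of letters. It is linear in the number of clauses.

Join each twin of a test to each of its selectors by two arcs in each direction, and to each twin of each of its colours by one arc in each direction. This directed multigraph is balanced, and the tests of type 4 make it connected. Let $a_0,a_1,\dots,a_m=a_0$ be an Euler tour.

For a letter $a$, let $H_a$ be the least total length of a binary prefix code for its out-neighbours, each counted with its arc multiplicity. Fixed-length codes show that $H_a\le 288$. A test letter has out-degree 16. By the equality case of the entropy bound, its code is optimal exactly when selectors have length 3 and colour letters have length 4. Put

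$$H=\sum_aH_a,\quad K=400A+H,\quad R=A^2,\quad b=\lceil4\log A\rceil,\quad W=200R+b-1.$$

From a de Bruijn word of order $b$, cut disjoint *blocks* $\beta(a)$ of length $W$, one for each letter. A substring of length $b$ inside a block determines both the letter and the offset at which it starts. Define

$$x=\big(\beta(a_0)\cdots\beta(a_{m-1})\big)^{R+1}.$$

**Satisfiable formulas.** Fix a satisfying assignment. For a variable $v$ let $\chi(v)$ be its false literal, and for a clause $c$ let $\chi(c)$ be one of its true literals.

Give each test and each colour a state whose two transitions print the blocks of its twins. Give each selector $u$ a state with one transition printing $\beta(u)$ and one leading, with empty output, to the state of $\chi(u)$. The transition printing $\beta(a)$ enters a binary tree with empty outputs, as follows.

- If $a$ is a selector or colour letter, the leaves are the states of the adjacent tests. The out-neighbours of $a$ have equal multiplicities, so Huffman's algorithm may merge twins first. Thus the tree can be chosen to achieve $H_a$.
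- If $a$ is a twin of a test, put the states of its selectors at depth 2. Put at depth 3 the states of those of its colours that these selectors did not choose. Two selectors in a test choose different colours, so the Kraft sum is 1. Selectors are printed in 3 steps and colour letters in 4, which achieves $H_a$.

There are $O(A)$ states, and each block is stored once. By (1),

$$C(x)\le 2AW+(R+1)H+O(A\log A)=RK+O(A\log A). \tag{3}$$

**Formulas far from satisfiable.** Let $(T,p)$ describe $x$. We may assume $|p|\le 2RK$. Each position of $x$ is printed by a *site*, meaning a transition together with an index into its output.

Number the offsets in a block from 0. A position with offset below $200R$ is *safe* if the next $b-1$ positions are printed in the same step. At most $b|p|$ such positions are unsafe. The site of a safe position determines its letter and offset.

For $0\le o<200R$ and $0\le r<R$, the *tour* $(o,r)$ consists of the positions with offset $o$ in the blocks numbered $rm,\dots,rm+m$. It is *clean* if all these positions are safe. Let $S$ be the number of sites printing them, and let $P$ be the difference between the step numbers of the last and the first. We claim that, for a constant $\delta'>0$, every clean tour satisfies

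$$400S+P\ge K+\delta' A. \tag{4}$$

Call a letter *simple* if it has only one site in the tour. At most $S-A$ letters are not simple. The *link* between consecutive positions of the tour is the input read after the step printing the first, up to and including the step printing the second.

All links leaving a simple letter $a$ start at the same site. If one is a prefix of another, both print the symbol $W$ positions later from the same site, so they lead to the same letter. A shortest link to each out-neighbour therefore gives a prefix code. Hence the links leaving $a$ have total length at least $H_a$.

Call a test *tight* if its first twin $a$ and the letters of all its members are simple, and the links leaving $a$ have total length $H_a$. Suppose that $\nu$ tests are not tight. Each non-simple letter spoils at most 24 tests, and every other non-tight test costs at least one extra step. Therefore

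$$P\ge H-288(S-A)+\nu-24(S-A),$$

which gives $400S+P\ge K+\nu$. It remains to bound $\nu$.

In a tight test the chosen links form a complete prefix code with lengths 3 and 4. If a letter $y$ has codeword $\pi i$, where $i$ is a bit, call the letters whose codewords begin with $\pi\bar i$ its *partners*.

The partners of $y$ are the same in every tight test containing it. Indeed, suppose that the site of $y$ is index $j$ of the transition on bit $i$ from state $q$. After $\pi$, the transducer is in state $q$, and the next position of the tour is the $j$th symbol to be printed. The sites of the partners are therefore those that print the $j$th symbol on inputs $\bar i0$ and $\bar i1$ from $q$. They depend only on the site of $y$.

Associate thirteen tests with a clause $c$: its three incidence tests, and the own tests of $c$, of its three variables and of their six literals. Suppose that all thirteen are tight.

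The partner of a twin of one of these literals is a colour letter that lies in the own tests of both the literal and its variable. It must be the other twin.

Now let $u$ be $c$ or one of its variables. In its own test, $u$ has two colour letters as partners, and these are partners of each other. They also lie in an incidence test, so they are not private. Thus they are the twins of a literal $\chi(u)\in\Lambda(u)$. Different letters in a tight test have different sets of partners, so $\chi(c)\ne\chi(v)$ for each variable $v$ of $c$.

Make the literal $\chi(v)$ false whenever it is defined in this way, and set the other variables arbitrarily. This satisfies every clause whose thirteen tests are tight. A test is associated with at most five clauses, so $\nu$ is at least $\delta/5$ times the number of clauses. This proves (4).

Finally, choose a tour uniformly at random. A position lies in at most two tours, so the tour is unclean with probability at most $2b|p|/(200R^2)=o(1)$. Sites of safe positions with different offsets are different, so

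$$\mathbb E[S\,1_{\rm clean}]\le \frac{{\rm out}(T)}{200R}.$$

Also $\mathbb E P\le|p|/R$. By (1) and (4),

$$|\sigma_T|+|p|\ge 2\,{\rm out}(T)+|p|\ge(1-o(1))\,R\,(K+\delta'A).$$

Since $K\le688A$, this exceeds (3) by a constant factor. ∎

## 4 Approximation algorithm

**Theorem 4.1.** *A deterministic polynomial-time algorithm, given $x$ of length $n$, finds a description of size $O(C(x)\log n/\log\log n)$.*

Let $n$ be large and $\lambda=\lceil\log n\rceil$. A *$(z,L)$-cover* of $x$ is a set of at most $z$ nonempty intervals covering all positions, such that the distinct words they spell have total length at most $L$. If the intervals are disjoint, we speak of a *$(z,L)$-factorisation* into *phrases*.

We show that a short description yields a factorisation with few phrases, that a comparable cover can be found, and that a cover yields a description.

**Lemma 4.2.** *If $T(p)=x$, then for each integer $t\ge1$ the string $x$ has a $(1+10|p|/t,\ t4^t\,{\rm out}(T))$-factorisation.*

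**Proof.** Let the computation use transitions $e_1,\dots,e_m$ and visit states $q_0,\dots,q_m$. Let $n_e$ and $N_q$ count the occurrences of $e$ and $q$ in these sequences. Give a used transition $e$ with target $q$ the weight $1+\log(N_q/n_e)\ge1$. The total weight of the steps is at most

$$m+\log(m+1)+\sum_{i=1}^m\log\frac{N_{q_{i-1}}}{n_{e_i}}.$$

Each state has two outgoing transitions, and $y\log(1/y)\le3/4$ on $(0,1]$. So the sum is at most $\frac32(m+1)$, and the total weight is at most $5m$.

Cut the computation greedily into maximal segments, each either a single step or of weight at most $t$. Two consecutive segments weigh more than $t$, so there are at most $1+10m/t$ segments. Their nonempty outputs are the phrases.

Fix a transition $e$ and an index $i\le t$, and count the distinct segments having $e$ in place $i$. The part after $e$ is determined by fewer than $t$ input bits, so it has at most $2^t$ possibilities.

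For the part before $e$, assign to a path the product of the ratios $n_{e'}/N_{{\rm target}(e')}$ along it. Over all paths of length $i-1$ ending at the source of $e$, these products sum to at most 1. For a path inside a segment of weight at most $t$, the product is at least $2^{-t}$. So this part also has at most $2^t$ possibilities.

Thus $e$ occurs at most $t4^t$ times among the distinct segments. ∎

Next we need a way to select a substring of a word so that overlapping words often select the same one. This is the idea of winnowing [20] and of synchronizing sets [15]. We use a weighted version that treats periodic words without a separate case.

Give each distinct nonempty substring $\gamma$ of $x$ exactly $\lceil|\gamma|/{\rm per}(\gamma)\rceil$ *tickets*. Number the tickets by distinct elements of $\mathbb F_P$, where $P$ is a prime with $n^3\le P\le2n^3$. Order them by the values in $\{0,\dots,P-1\}$ of a random polynomial of degree at most 4, breaking ties by number. There are polynomially many such orders. For any ticket $a$ and nonempty set $X$ of tickets,

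$$\Pr[\text{no ticket of }X\text{ precedes }a]=O(1/|X|). \tag{5}$$

This is the standard argument of [13]. Given the value $y$ at $a$, the number of tickets of $X\setminus\{a\}$ with smaller value is a sum of 4-wise independent indicators with mean $\mu=|X\setminus\{a\}|\,y/P$. By the fourth moment inequality it vanishes with probability at most $\min(1,4/\mu^2)$. Averaging over $y$ gives (5).

For $m\ge1$, let $g(m)=\lceil y\rceil$, where $y$ is the least integer power of $5/4$ with $y\ge2m/3$. Then

$$2m/3\le g(m)\le m,\qquad m-g(m)+1>m/6.$$

The *core* of a nonempty substring $w$ of $x$ is the one among its substrings of length $g(|w|)$ that owns the earliest ticket.

**Lemma 4.3.**

*(i) Two occurrences in $w$ of its core $\gamma$ are at a distance that is at most $|\gamma|/2$ and divisible by ${\rm per}(\gamma)$.*

*(ii) For a substring $v$ of $x$ and a length $g$, the substrings of $v$ have in expectation $O(|v|/g)$ distinct cores of length $g$.*

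**Proof.** (i) The distance is at most $|w|-|\gamma|\le|\gamma|/2$. If nonzero, it is a period of $\gamma$, and the theorem of Fine and Wilf applies.

(ii) Consider the words of length $g$ starting at $\rho\le g/2+1$ consecutive positions. They own at least $\rho$ tickets, because a word with least period $\pi$ occurs there at most $1+\lfloor g/(2\pi)\rfloor\le\lceil g/\pi\rceil$ times.

They also own only $O(g)$ tickets. Those with least period above $g/4$ own at most 4 each. Any two of the others overlap in at least $g/2$ symbols. By Fine and Wilf they have the same least period $\pi$, which extends to their union. So there are at most $\pi$ distinct such words, with at most $2g$ tickets in all.

Divide the starting positions in $v$ into at most $12|v|/g$ full ranges of size $\rho=\lceil g/12\rceil$ and a remainder. A substring $w$ with $g(|w|)=g$ has at least $2\rho-1$ starting positions, so it contains a full range. Its core starts within distance $g/2$ of that range, and owns a ticket preceded by none of the tickets of the range. For each range, $O(g)$ tickets belong to words starting that close, and by (5) each has this property with probability $O(1/g)$. ∎

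**Lemma 4.4.** *Given $x$ and $z$, one can compute in polynomial time a cover with the following property: if $x$ has a $(z,L)$-factorisation, then it is a $(4z,O(L\sqrt\lambda))$-cover.*

**Proof.** For a set $D$ of words, let $\tau(D)$ be the least number of occurrences of words of $D$ that cover $x$. An optimal such cover is computable by the greedy algorithm for intervals. We first construct a set with moderate $\tau$, and then improve it.

For a scale $\ell$, divide $x$ into *cells* of length $\ell$, the last possibly shorter. A cell with two full neighbours forms with them a *window*, and the core of the window is the *label* of the cell. The label has length at least $2\ell$, so its occurrences in the window contain the cell.

All but $3z$ cells have a window lying inside a phrase. By Lemma 4.3, the distinct labels of these cells have expected total length $O(L)$. For each order of the tickets, select the most frequent labels until at most $3z$ cells lack a selected label. Keep the smallest set $D_\ell$ obtained. All labels at this scale have the same length, so $D_\ell$ has total length $O(L)$.

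Put $J=\lceil\sqrt\lambda\rceil$, $B=2^J$ and

$$D=\{0,1\}\cup D_B\cup D_{B^2}\cup\dots\cup D_{B^{J-1}}.$$

This set has total length $O(L\sqrt\lambda)$. Start with the at most $B$ cells of scale $B^{J-1}$. Cover those having a selected label, and split the others into cells of the next smaller scale. Continue down to single symbols. At most $3zB$ cells arise at each scale, so $\tau(D)\le3zBJ$.

Now proceed as in greedy set cover. While $\tau=\tau(D)>4z$, add to $D$ the substring $v$ of $x$ that maximises

$$\frac{\tau(D)-\tau(D\cup\{v\})}{|v|}.$$

We claim that this ratio is at least $(\tau-3z)/L$. In an optimal cover no position lies in three intervals, so at least $\tau-2z$ intervals lie inside phrases. For each distinct phrase $v$, consider replacing the intervals inside phrases equal to $v$ by those phrases. The savings of these replacements sum to at least $\tau-3z$, and the lengths $|v|$ sum to at most $L$. This proves the claim.

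Adding $v$ therefore multiplies $\tau-3z$ by at most $1-|v|/L$. So the added words other than the last have total length at most $L\ln(3BJ)=O(L\sqrt\lambda)$. The last has length at most $\tau L/(\tau-3z)\le4L$. ∎

**Lemma 4.5.** *From a $(z,L)$-cover one can compute in polynomial time a description of size $O(\lambda z+L\log^2\lambda+\lambda^2)$.*

**Proof.** Say that a list $(w_1,\dots,w_r)$ *yields* the concatenation of each of its subsequences. It is implemented by a chain of $r$ states. Both transitions of the $i$th state advance, one printing $w_i$ and the other printing nothing. The chain ends at the start state, which is the root of a balanced tree for choosing a list.

With polynomially many entries in all, an entry $w$ costs $O(|w|+\lambda)$ bits of encoding, and a use of a list costs $r+O(\lambda)$ input bits. We always include the list $(0,1,0,1,\dots)$ with $2\lambda$ entries. It yields every word of length at most $\lambda$ and costs $O(\lambda^2)$.

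Discard redundant intervals and sort the rest as $I_1,I_2,\dots$. Then $I_i\cap I_{i+2}=\emptyset$. If $I_i$ and $I_{i+1}$ are disjoint, cut $x$ between them. Otherwise let $\gamma$ be the core of their overlap. Make two cuts in the overlap: at the start of the last occurrence of $\gamma$, and at the end of the first.

Write $\gamma=u^hu'$ with $|u'|<|u|={\rm per}(\gamma)$. By Lemma 4.3(i), the two cuts come in the stated order and enclose a word $u^ju'$ with $j\le h$. This word is yielded by the *power list* of $\gamma$,

$$\big(u,u^2,u^4,\dots,u^{2^{\lfloor\log h\rfloor}},u'\big),$$

which has $O(\log2|\gamma|)$ entries and total length at most $2|\gamma|$.

In each word $v$ of the cover, *mark* the following points:

- its two ends;
- for each nonempty prefix, the end of the first occurrence in $v$ of the core of that prefix;
- for each nonempty suffix, the start of the last occurrence in $v$ of the core of that suffix.

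Every remaining piece of $x$ runs between two marks of the word spelled by some $I_i$. It is therefore yielded by the *mark list* of that word, whose entries are the parts between consecutive marks.

Prefixes and suffixes with cores of length $g$ have length at most $3g/2$. By Lemma 4.3(ii), those of $v$ have in expectation $O(1)$ distinct cores for each $g$. The possible values of $g$ number $O(\log2|v|)$ and sum to $O(|v|)$. Hence, in expectation, the mark list of $v$ has $O(\lambda)$ entries. Together with the power lists of these cores, it has in expectation $O(\log^2 2|v|)$ entries of total length $O(|v|)$.

Build these lists only when $|v|>\lambda$, since pieces inside shorter words are already provided for. Their expected cost is $O(|v|+\lambda\log^2|v|)=O(|v|\log^2\lambda)$. Each of the at most $2z$ pieces takes $O(\lambda)$ input bits in expectation. Trying all orders of the tickets gives the stated size. ∎

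**Proof of Theorem 4.1.** For each $z\le n$, apply Lemmas 4.4 and 4.5, and return the smallest description. Lemma 4.2, applied to a minimal description with $t=\lfloor\frac18\log\lambda\rfloor$, gives a factorisation with

$$z=O\big(C(x)/\log\lambda\big),\qquad L=O\big(C(x)\lambda^{1/4}\log\lambda\big).$$

The description returned therefore has size

$$O\left(C(x)\frac{\lambda}{\log\lambda}+C(x)\lambda^{3/4}\log^3\lambda+\lambda^2\right).$$

By (2), the first term dominates. ∎

## 5 Conditional optimality

An *edge* is a $k$-tuple of $\ell$-bit strings, and a *vertex* is a pair consisting of a coordinate and an $\ell$-bit string. A list of edges is thus a $k$-partite hypergraph. Call a list *dense* if it has between $2d$ and $N$ edges and touches at most $d$ vertices. The parameters are functions of $\ell\to\infty$ satisfying, for a constant $c$,

$$2\le k\le d\le N/2,\qquad 2^\ell\le N\le2^{c\ell}.$$

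A family of randomised circuits *solves the detection problem* if both of the following hold.

- It accepts $N$ independent uniform edges with probability $o(1)$.
- For every dense $\Pi$, it accepts with probability $1-o(1)$, uniformly in $\Pi$, the list obtained by adding $N-|\Pi|$ uniform edges to $\Pi$ and shuffling.

**Theorem 5.1.** *For every $c$ there is $\eta>0$ with the following property. Let $\alpha$ be nondecreasing, and suppose that polynomial-size circuits compute a function $\tilde C$ with $C(x)\le\tilde C(x)\le\alpha(|x|)\,C(x)$. If*

$$\alpha(N^{40})\le\eta\min(k,\ \ell/\log d)$$

*for all large $\ell$, then circuits of size polynomial in $N$ solve the detection problem.*

The difficulty is that $\tilde C$ need only notice dense lists when they account for nearly all edges. A hybrid argument leaves a single dense list among $M$ edges with a signal of about $1/M$. We make this signal a third-order effect, for which the noise is only about $M^{-3/2}$.

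Several devices in the proof are known. Moment matching is used as in [18], embedding in a larger random instance as in [11, 16], the minimax theorem as in [12], and amplification as in [22].

**Proof.** Put $M=N^{36}$, $J=kM$, $Z=Jd+2M$ and $n=Zk\ell\le N^{40}$. To *relabel* a list is to apply an independent uniform permutation of $\{0,1\}^\ell$ to each coordinate. For dense $\Pi$ and $m\le2d$, let $\Pi[m]$ be a uniformly random sublist of $m$ edges, relabelled.

**Step 1: a complexity gap.** Fix any distribution $\mu$ on dense lists. A *regular plant* is $\Pi[d]$, with $\Pi\sim\mu$. A *sporadic plant* is $\Pi[2d]$ with probability

$$\theta=\binom d2\Big/\binom{2d}2\le\frac14,$$

and is empty otherwise. Take $h$ regular and $J-h$ sporadic plants independently. Bring the number of edges to $Z$ by adding uniform edges or truncating, then shuffle and concatenate. This gives a string $X_h$ of length $n$.

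To describe $X_J$, use a tree that chooses either a plant or a chain copying $k\ell$ input bits. Each plant has its own tree with at most $d+1$ leaves. One leaf returns to the start state. Each other leaf prints the string of a vertex and returns to the root for that plant.

There are $O(Z)$ states, and the total output length is $O(Z\ell)$. A planted edge takes $O(\ell+k\log d)$ input bits, and each of the $2M$ other edges takes $O(k\ell)$. Thus, with a constant depending on $c$,

$$C(X_J)=O\big(Z(\ell+k\log d)\big).$$

In $X_0$, by Chebyshev's inequality, at most $J/3$ plants are nonempty with probability $1-o(1)$. In that case at least $Z/3$ edges are uniform. Given the plants and the shuffle, each string then has probability at most $2^{-n/3}$. There are $O(n2^{n/4})$ descriptions of size at most $n/4$, so $C(X_0)>n/4$ with probability $1-o(1)$.

Say that $x$ is *accepted* if $\tilde C(x)\le n/4$. For small enough $\eta$, the string $X_J$ is always accepted, while $X_0$ is accepted with probability $o(1)$, uniformly in $\mu$.

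**Step 2: one function for all dense lists.** A *context* $\omega$ is a list of $Z-M$ edges. For a list $y$ of $M$ edges, let $F_\omega(y)$ be the probability of acceptance when $y$ is relabelled, appended to $\omega$, shuffled and concatenated. This function is symmetric and invariant under relabelling. For any average $F$ of such functions and any dense $\Pi$, put

$$\phi(m)=\mathbb E\,F(\Pi[m],\ M-m\text{ uniform edges}),$$

$${\rm adv}(F,\Pi)=\phi(d)-\theta\phi(2d)-(1-\theta)\phi(0).$$

Choose $h\in\{1,\dots,J\}$ uniformly. Build $\omega$ from $h-1$ regular and $J-h$ sporadic plants, adding uniform edges or truncating as before. A sporadic plant has $d(1+\xi)$ edges, where $\xi=\pm1$ and $\mathbb E\,3^\xi\le1$. Truncation requires $\sum\xi>M/d$, so it has probability at most $3^{-M/d}$.

Apart from that event, adding a regular plant and uniform edges to $\omega$ gives $X_h$, and adding a sporadic plant and uniform edges gives $X_{h-1}$. Telescoping shows that

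$$\mathbb E_{\omega,\,\Pi\sim\mu}\ {\rm adv}(F_\omega,\Pi)\ge\frac1{2J}.$$

Since $\mu$ was arbitrary, the minimax theorem gives one distribution of contexts with expected advantage at least $1/(2J)$ for every $\Pi$. There are at most $2^{k\ell N+1}$ dense lists. By Hoeffding's inequality and a union bound, some average $F$ over polynomially many contexts satisfies

$${\rm adv}(F,\Pi)\ge\frac1{4J}\qquad\text{for every dense }\Pi. \tag{6}$$

Fix this $F$. With the contexts built in, a randomised circuit of polynomial size estimates $F$ to any prescribed inverse polynomial accuracy.

**Step 3: the signal has order three.** A single relabelled edge is uniform, so $\phi(1)=\phi(0)$. Writing $\Delta$ for the forward difference, Newton's formula gives

$$\phi(m)=\phi(0)+\binom m2\Delta^2\phi(0)+\sum_{i=0}^{m-3}\binom{m-1-i}2\Delta^3\phi(i).$$

By the choice of $\theta$, the first two terms cancel in the advantage. The remaining coefficients have absolute sum at most $\binom d3+\theta\binom{2d}3\le d^3/2$. By (6), each dense $\Pi$ therefore has an index $i_\Pi\le2d-3$ with

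$$|\Delta^3\phi(i_\Pi)|\ge\frac1{2Jd^3}\ge\frac1{MN^4}. \tag{7}$$

**Step 4: a statistic.** Put $Q=N^2$. For a list $y$ of $Q$ edges, let $f(y)$ be the expectation of $F$ on $y$ padded with uniform edges. Let $E_a$ be the operator that averages over the $a$th edge. For a set $A$ of three positions in $y$, put

$$g_A=\prod_{a\in A}(I-E_a)f.$$

Choose $A$, $i\in\{0,\dots,N-1\}$ and $j\in\{1,\dots,N\}$ independently and uniformly. Form $y'$ by keeping the edges in $A$, keeping each other edge independently with probability $\min(1,i/j)$, and replacing the rest by uniform edges. Define

$$Y(y)=\mathbb E\,|g_A(y')|.$$

This is a symmetric function with values in $[0,8]$.

For uniform $y$, use the orthogonal Efron–Stein decomposition [17, Section 8.3]:

$$F=\sum_BF_B,\qquad F_B=\prod_{a\in B}(I-E_a)\prod_{a\notin B}E_a\,F.$$

By symmetry, $\|F_B\|^2=W_r/\binom Mr$ for $|B|=r$, where $\sum_rW_r\le1$. The function $g_A$ is the sum of the $F_B$ with $A\subseteq B\subseteq\{1,\dots,Q\}$. Hence

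$$\|g_A\|^2\le\sum_{r\ge3}W_r\binom Qr\Big/\binom Mr\le(Q/M)^3,$$

and so

$$\mathbb E\,Y\le N^3M^{-3/2}. \tag{8}$$

Now let $y$ consist of a dense $\Pi$ and uniform edges. Consider the event that $A$ lies in $\Pi$, that $i=i_\Pi$ and $j=|\Pi|-3$, and that exactly $i$ further edges of $\Pi$ are kept. Since $i$ is a mode of the binomial distribution with parameters $j$ and $i/j$, this event has probability at least $Q^{-3}N^{-3}$. Conditioned on it,

$$\mathbb E\,g_A(y')=\sum_{B\subseteq A}(-1)^{3-|B|}\phi(i+|B|)=\Delta^3\phi(i).$$

By (7),

$$\mathbb E\,Y\ge\zeta:=M^{-1}N^{-13}. \tag{9}$$

**Step 5: amplification.** For a list $w$ of $N$ edges, let $\bar Y(w)$ be the expectation of $Y$ on $w$ padded with uniform edges. If $w$ is uniform, then (8) and Markov's inequality give

$$\Pr\big[\bar Y(w)\ge\zeta/(4N)\big]\le4N^{17}M^{-1/2}=4/N.$$

Fix a dense $\Pi$. Call a list $u$ of $N-|\Pi|$ edges *poor* if $\bar Y(\Pi,u)<\zeta/(2N)$, and let $\beta$ be the probability that a uniform $u$ is poor. The uniform edges in (9) contain $N$ disjoint groups of this size. For each group, the event that it is poor contributes at most $\zeta/(2N)$ to $\mathbb E\,Y$. Therefore

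$$\zeta\le\zeta/2+8(1-\beta)^N,$$

so $\beta\le\ln(16/\zeta)/N=o(1)$.

The detector estimates $\bar Y(w)$ within $\zeta/(10N)$ and accepts if the estimate exceeds $3\zeta/(8N)$. Since $\bar Y$ is obtained from $F$ by a bounded number of averages, differences and absolute values, polynomially many samples achieve this accuracy with probability $1-o(1)$. ∎

We apply the theorem under two hypotheses.

**Hypothesis A (constant arity).** There is an integer $c\ge1$ such that, for arbitrarily large constants $k$, no polynomial-size circuits solve the detection problem with $d=\lceil2^{\ell/k}\rceil$ and $N=2^{c\ell}$.

**Hypothesis B (logarithmic arity).** There are integers $a,c\ge1$ such that no polynomial-size circuits solve the detection problem with $k=\ell$, $d=\ell^a$ and $N=2^{c\ell}$.

**Corollary 5.2.** *Under Hypothesis A, no polynomial-time algorithm, deterministic or randomised, estimates $C$ within a constant factor. Under Hypothesis B, none estimates $C$ within a factor $o(\log n/\log\log n)$.*

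**Proof.** Such an algorithm gives polynomial-size circuits, by taking medians and fixing the random bits. We may replace its ratio by the running maximum. The quantity $\min(k,\ell/\log d)$ tends to $k$ in the first case and is $\Theta(\ell/\log\ell)$ in the second. In both cases $\log N^{40}=\Theta(\ell)$, so Theorem 5.1 applies. ∎

Hypothesis A is a partite, nonuniform form of the planted dense subhypergraph conjecture. Already for $c=3$, its parameters lie on the conjecturally hard side of the log-density threshold [6], where Dhawan, Mao and Wein [7] prove lower bounds for low-degree tests in the nonpartite model.

Hypothesis B is a variant, with growing degree, of the unbalanced expansion assumption of Applebaum, Barak and Wigderson [1]. The theorem of [7] does not cover growing arity, so we record the corresponding evidence. Similar calculations appear in [7, 10].

**Proposition 5.3.** *Let $k=\ell$, $d=\ell^{14}$ and $N=2^{4\ell}$. For large $\ell$ there is a dense $\Pi$ with the following property. If a statistic is a sum of functions of at most $\ell^7$ edges each, then planting a relabelled copy of $\Pi$ changes its expectation by $o(1)$ times its standard deviation on uniform lists.*

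**Proof.** Draw $2d$ edges, choosing each coordinate uniformly among $d/k$ fixed strings. A given set of $j\le\ell^7$ edges touches at most $(k-3)j$ vertices with probability at most

$$\binom{kj}{3j}(jk/d)^{3j}\le\ell^{-15j}.$$

Since $\sum_{j\ge1}(2d\,\ell^{-15})^j=o(1)$, we can fix $\Pi$ with no such set.

Let $G$ be the density of the planted distribution with respect to the uniform one, and let $1\le|B|=j\le\ell^7$. Only the event that all positions of $B$ are planted contributes to the Efron–Stein component $G_B$. It has probability at most $(2d/N)^j$.

A relabelled sublist touching $v\ge(k-3)j$ vertices is uniform on at least $2^{\ell v}/2$ possibilities, so its density has squared norm at most $2\cdot2^{3\ell j}$. Therefore

$$\sum_{1\le|B|\le\ell^7}\|G_B\|^2\le2\sum_{j\ge1}N^j(2d/N)^{2j}2^{3\ell j}=2\sum_{j\ge1}(4d^22^{-\ell})^j=o(1).$$

The Cauchy–Schwarz inequality finishes the proof. ∎

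## 6 Conclusion

Finite-state complexity in the standard encoding is NP-hard to compute, and even to approximate within some constant factor greater than 1. It can be approximated within $O(\log n/\log\log n)$, and under Hypothesis B this ratio is optimal up to a constant factor.

The superconstant lower bounds rest on average-case assumptions, because they certify high complexity by counting descriptions. A worst-case proof would appear to need a different way of showing that a string has no short description.

**Open problem 1.** Is approximating $C$ within every constant factor NP-hard?

**Open problem 2.** Can one construct, in deterministic time polynomial in $n$, a string $x$ of length $n$ with $C(x)=\Omega(n)$?
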